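# Only Conics Attain the Optimal Rate of Maximum-and-Concatenation Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with $N$ maximum units has at most $2^N$ linear pieces, so its error on a curved function is at least of order $4^{-N}$. The chain of maxima with which Maximum-and-Concatenation Networks (MCN) approximate $x^2$ meets this bound. We ask which other smooth functions of one variable do, and prove that *they are exactly the functions whose graphs are conics*. For every other non-affine $C^6$ function, including $x^3$, $e^x$ and $\cos\pi x$, the error is at least $N^{1/4}4^{-N}$ for all large $N$. This holds for arbitrary real weights and skip connections, with step units allowed, and even in $L^1$. We also show that $N$ units are asymptotically as accurate as $2^N$ freely chosen pieces only for quadratic polynomials.

## 1 Introduction

Deep piecewise linear networks are efficient because each nonlinear unit can double the number of linear pieces. The same count limits them, since $n$ pieces cannot follow a curved function with error below order $n^{-2}$. The best uniform error $E_N(f)$ achievable with $N$ units therefore satisfies

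$$E_N(f)\ge c_f\,4^{-N}\qquad\text{for every non-affine } f\in C^2[0,1].\tag{1}$$

The MCN of Xie et al. (2020) is a natural model in which to ask when (1) is attained, because its linear branch carries information forward without spending a nonlinear unit. Their approximation theory starts from a chain of operators $\mathcal T^m$, with one maximum each, that approximates $x^2$. Products, polynomials and the Fourier basis are then assembled from several copies of this chain. This suggests a question:

*Which smooth functions have a chain of their own, in which every maximum divides the error by four?*

Existing results leave it open in three respects.

- Standard constructions for general polynomials (Liang & Srikant, 2017; Opschoor & Schwab, 2023) lose a constant factor in the exponent. They do not show that any loss is necessary.
- The lower bounds we know for an individual smooth function count pieces (Yarotsky, 2017; Liang & Srikant, 2017). They cannot distinguish $x^2$ from $x^3$.
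- The rigidity theorem of Huang & Zhang (2026) singles out quadratics, but only among geometric series in the iterates of one piecewise linear map.

We answer the question without restricting the weights or the connections. The contributions are as follows.

- Every conic attains the rate $4^{-N}$ (Theorem 1). This puts two known reflection constructions in a common form.
- No other non-affine smooth function does, and the loss is at least a factor $N^{1/4}$ (Theorem 2). This is the main result. To our knowledge, it is the first lower bound for an explicit smooth function in this model that exceeds the piece count by an unbounded factor.
- The leading constant allowed by the piece count is attained only by quadratic polynomials (Theorem 3).

## 2 Model and Setting

### 2.1 Networks with $N$ Units

An MCN layer is

$$\mathbf x_{k+1}=\Big[\mathcal L_{k+1}(\mathbf x_k);\ \gamma(\tilde{\mathcal A}_{k+1}(\mathbf x_0))+\max\{\mathcal W_{k+1}(\mathbf x_k),\sigma(\mathcal A_{k+1}(\mathbf x_{\hat k}))\}\Big],$$

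where the four operators are affine. We study the piecewise linear case, which is the one used in the approximation constructions of Xie et al. The exponential skip connection of their landscape results is excluded.

A *network with $N$ units* computes numbers $y_1,\dots,y_N$ in order from an input $x$. Each is either

$$y_j=\max\{0,z_j\}\quad\text{(maximum unit)}\qquad\text{or}\qquad y_j=\mathbf 1[z_j>0]\quad\text{(step unit)},$$

where $z_j$ is any affine function of $(x,y_1,\dots,y_{j-1})$. The output $F(x)$ is any affine function of $(x,y_1,\dots,y_N)$.

Since $\max\{A,B\}=A+\max\{0,B-A\}$, this covers every MCN with identity activations, an affine read-out and $N$ scalar maxima. A ReLU or step activation counts as one further unit. Conversely, every network of maximum units is an MCN, because the linear branch can copy all earlier values.

### 2.2 Setting

Let $E_N(f)$ be the infimum of $\sup_{[0,1]}|F-f|$ over networks with $N$ units.

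**Condition 1.** We call $f$ a *conic* if $f''$ has no zero on $[0,1]$ and $q=|f''|^{-2/3}$ is a polynomial of degree at most two.

This is Halphen's form of Monge's differential equation for conics. To see what it means, put

$$\kappa=\tfrac12qq''-\tfrac14q'^2.\tag{2}$$

Under Condition 1, $\kappa$ is constant and $(\sqrt q)''=\kappa q^{-3/2}$. If $\kappa=0$, then $q$ is constant or a multiple of $(x-a)^2$. So, up to scaling and adding an affine function, $f$ is $\sqrt q$, $x^2$ or $1/(x-a)$. These are the smooth functions whose graphs lie on nondegenerate conic sections.

## 3 Main Results

Complete proofs are in the appendix.

### 3.1 Approximation of Conics

**Theorem 1 (Conics).** If $f$ is a conic, then $E_N(f)=\Theta(4^{-N})$. The upper bound is achieved by an MCN with one maximum and three linear coordinates per layer.

The network writes $f(x)$ as an extremum over tangent lines. Each layer halves the range of candidate tangents by a reflection.

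### 3.2 Rigidity of the Rate

**Theorem 2 (Rigidity).** Let $f\in C^6[0,1]$ be neither affine nor a conic. For all sufficiently large $N$, every network $F$ with $N$ units satisfies

$$\int_0^1|F-f|\ \ge\ N^{1/4}\,4^{-N}.$$

*Proof Sketch.* Freezing the units in a pattern $b\in\{0,1\}^N$ turns the network into a line, whether or not any input produces $b$. If the error is near $4^{-N}$, many of these lines are almost tangent to $f$.

Flipping a maximum unit pivots the line about that unit's breakpoint. Two squares of the cube that share their early bits thus give eight tangents with prescribed intersections. Near a point where Monge's equation fails, no such eight tangents exist. The set of nearly tangent patterns therefore contains few squares and has a large edge boundary.

On the other hand, a pattern with four nearly tangent neighbours is itself nearly tangent, at a coarser precision. Each coarsening multiplies the density of such patterns by almost $4/3$. There are order $\log N$ coarsenings, so the initial density is polynomially small. ∎

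**Corollary 2.1 (Characterization).** A non-affine $f\in C^6[0,1]$ can be approximated within $\epsilon$ by $\log_4(1/\epsilon)+O(1)$ units if and only if it is a conic. Otherwise, for small $\epsilon$, it needs at least

$$\log_4(1/\epsilon)+\tfrac14\log_4\log_4(1/\epsilon)$$

units.

**Corollary 2.2 (Several Outputs).** A $C^6$ map $\mathbf f:[0,1]\to\mathbb R^m$ is approximated with error $O(4^{-N})$ by $N$ shared units if and only if $\mathbf f=\mathbf a+g\mathbf v$, where $\mathbf a$ is affine, $g$ is a conic and $\mathbf v\in\mathbb R^m$.

### 3.3 Rigidity of the Constant

Put $V(f)=\int_0^1\sqrt{|f''|}$. The best error with $n$ freely chosen linear pieces is asymptotic to $V(f)^2/(16n^2)$ (see McClure, 1975). The next theorem says when $N$ units are worth a full $2^N$ such pieces.

**Theorem 3 (Parabolas).** Let $f\in C^6[0,1]$ be non-affine. If $f$ is a quadratic polynomial, then $4^NE_N(f)=V(f)^2/16$ for every $N$. Otherwise,

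$$\liminf_{N\to\infty}4^NE_N(f)>V(f)^2/16.$$

Optimal breakpoints have density proportional to $|f''|^{1/2}$. A network that uses almost all of its patterns must place them with density proportional to $|f''|^{2/3}$. The two agree only when $f''$ is constant.

### 3.4 Discussions

Among the non-affine functions $(1+x)^p$, the rate $4^{-N}$ holds exactly for $p\in\{2,\frac12,-1\}$. It fails for the higher monomials and the non-constant sines and cosines used by Xie et al. It is not preserved by addition: $x^2$ and $\sqrt{1+x^2}$ attain it, while their difference does not.

Some smoothness is necessary. If $h$ is the tent map and $(a_j)$ is any bounded sequence, then $\sum_j a_j4^{-j}h^{\circ j}$ is approximated at rate $4^{-N}$.

We do not determine the true growth of $4^NE_N(f)$ for non-conics, and we do not claim that the exponent $1/4$ is sharp. The classification in several variables is also not treated.

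## 4 Conclusion

The squaring chain of MCN is exceptional. Among smooth curved functions, only conics share its rate, and only quadratics match the best use of $2^N$ pieces. Counting linear regions misses this because the regions are coupled: flipping a unit constrains the line of every pattern with the same earlier bits.

## A Appendix

### A.1 Preliminaries

Replacing $f$ by $-f$ if necessary, fix a compact interval $I\subseteq[0,1]$ of positive length on which $f''>0$. Write $\|\cdot\|$ for the supremum norm on $I$, and $T_x$ for the tangent line of $f$ at $x$. Constants $c,C>0$, and those in $O(\cdot)$, depend only on $f$ and $I$. We often use that an affine function bounded by $\delta$ at two points of $I$ at distance $d$ has norm $O(\delta/d)$.

**Frozen networks.** For $b\in\{0,1\}^N$, replace each maximum unit by $y_j=b_jz_j$ and each step unit by $y_j=b_j$. Then $z_j$ becomes an affine function $z_j^b$ of $x$, which depends only on $b_1,\dots,b_{j-1}$. The output becomes an affine function $\Lambda_b$. Define the *level-$k$ cell*

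$$I_k(b)=\{x\in I:\ b_j=\mathbf 1[z^b_j(x)>0]\text{ for all }j\le k\}.$$

The cells are nested intervals, possibly empty, and those of each level partition $I$. On $I_N(b)$ we have $F=\Lambda_b$.

Let $b^j$ be $b$ with bit $j$ flipped. If $I_j(b)$ and $I_j(b^j)$ are both nonempty, their common endpoint is the unique zero of $z_j^b$. We call it the *breakpoint* $\xi_j(b)$. It depends only on $b_1,\dots,b_{j-1}$.

**Claim 1.** If $j$ is a step unit, then $\Lambda_b$ and $\Lambda_{b^j}$ have the same slope. If $j$ is a maximum unit, they agree at $\xi_j(b)$ whenever it is defined.

*Proof.* The flip leaves earlier units unchanged and changes $y_j$ by $\pm1$ or $\pm z_j^b$, respectively. The rest of the frozen network is affine, so the output changes by a constant multiple of this quantity. ∎

**Claim 2.** For affine $\ell$, the set $\{x\in I:|f(x)-\ell(x)|\le\epsilon\}$ has measure $O(\sqrt\epsilon)$.

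*Proof.* A set of measure $m>0$ contains three points with gaps at least $m/3$. The second divided difference of $f-\ell$ at these points is at least $\frac12\min_I f''$ and is $O(\epsilon/m^2)$. ∎

Applying Claim 2 to the $2^N$ final cells gives (1).

**Tangent lines.** Let $q=(f'')^{-2/3}$, and use the coordinate $\tau$ with $d\tau=dx/q$. Dots denote derivatives in $\tau$, so $\dot x=q$. For $X\in I$, put

$$g_X(\tau)=T_{x(\tau)}(X).$$

**Claim 3.** The function $g_X$ increases strictly up to $\tau(X)$, where it equals $f(X)$, and then decreases strictly. With $\kappa$ as in (2),

$$\dddot g_X=-\kappa\,\dot g_X,\qquad \dot\kappa=\tfrac12q^2q'''.\tag{3}$$

If $f\in C^6$, then, with $q,\kappa,\dot\kappa$ evaluated at $X$,

$$g_X(\tau(X)+t)=f(X)-\sqrt q\,\Big(\frac{t^2}{2}-\frac{\kappa t^4}{24}-\frac{\dot\kappa t^5}{60}\Big)+O(t^6).\tag{4}$$

*Proof.* From $\partial_xT_x(X)=(X-x)f''(x)$ we obtain

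$$\dot g_X=(X-x)q^{-1/2},\qquad \ddot g_X=-q^{1/2}-\tfrac12(X-x)q^{-1/2}q'.$$

This gives the monotonicity. Differentiating once more, and differentiating (2), gives (3).

At $\tau(X)$ we have $\dot g_X=\dddot g_X=0$ and $\ddot g_X=-\sqrt q$. Hence $\dot g_X(\tau(X)+t)=-\sqrt q\,t+O(t^3)$. Since $\kappa\in C^2$, equation (3) yields

$$\dddot g_X(\tau(X)+t)=\sqrt q\,(\kappa t+\dot\kappa t^2)+O(t^3).$$

Integrating three times gives (4). ∎

### A.2 Proof of Theorem 1

The lower bound is (1). For the upper bound, take $I=[0,1]$, and let $\tau$ range over $[0,\lambda]$.

Since $\kappa$ is constant, $g_X$ extends to an element of the three-dimensional space $\mathcal V$ of solutions of $\dddot g=-\kappa\dot g$ on $\mathbb R$. Its coordinates in $\mathcal V$ are affine in $X$. The space $\mathcal V$ is invariant under translations and reflections of $\tau$.

Let $\omega\in\mathcal V$ satisfy $\omega(0)=\ddot\omega(0)=0$ and $\dot\omega(0)=1$. For all $g\in\mathcal V$ and $m\in\mathbb R$,

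$$g(2m-\tau)=g(\tau)-2\dot g(m)\,\omega(\tau-m),\tag{5}$$

because both sides lie in $\mathcal V$ and agree to second order at $m$.

Put $\lambda_j=2^{-j}\lambda$ and $G_0=g_X$, and define

$$G_j=G_{j-1}-2\max\{0,\dot G_{j-1}(\lambda_j)\}\,\omega(\,\cdot-\lambda_j).$$

This step uses one maximum and the three coordinates of $G_{j-1}$.

We show by induction that $G_j=g_X\circ\iota_j$ on $[0,\lambda_j]$, where $\iota_j$ is an isometry onto a subinterval of $[0,\lambda]$ containing $\tau(X)$. If $\dot G_{j-1}(\lambda_j)\le0$, the maximizer lies in $[0,\lambda_j]$ and nothing changes. Otherwise it lies in $[\lambda_j,2\lambda_j]$, and by (5) the step reflects this half onto $[0,\lambda_j]$.

Output $G_N(\lambda_N/2)$. This is the value of $g_X$ at a point within $\lambda_N/2$ of $\tau(X)$, where $\dot g_X$ vanishes. It therefore equals $f(X)+O(4^{-N})$. ∎

### A.3 Proof of Theorem 2

First we choose $I$. Suppose that $q'''$ vanishes on a component of $\{f''\ne0\}$. There $q$ is a polynomial, so $|f''|=q^{-3/2}$ is bounded below. The component is then closed as well as open, so it is $[0,1]$ and $f$ is a conic. As this is excluded, we may choose $I$ on which $f''>0$ and, by (3), $|\dot\kappa|\ge c$.

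Let $N$ be large, and suppose that $\int|F-f|<N^{1/4}4^{-N}$. Put $M=2N^{1/4}/|I|$. By Markov's inequality, the set

$$S=\{x\in I:|F(x)-f(x)|\le M4^{-N}\}$$

has measure at least $|I|/2$.

Put $L=\lceil N^{1/7}\rceil$. Call $x\in I$ *regular* if, for each $0\le j\le N$, its level-$j$ cell has length at most $2^{L-j}$ and contains $[x-2^{-L-j},x+2^{-L-j}]$. Define

$$\mathcal P_k=\big\{b\in\{0,1\}^N:\ \|\Lambda_b-T_x\|\le2^{5L-k}\text{ for some regular }x\in I_k(b)\big\}.$$

We call such an $x$ a *witness* of $b$. The sets $\mathcal P_k$ decrease with $k$. A pattern in $\mathcal P_k$ need not be produced by any input beyond its first $k$ bits. Let $\mu$ be the uniform probability measure on $\{0,1\}^N$.

**Claim 4 (Many tangent patterns).** $\mu(\mathcal P_N)\ge cN^{-1/8}$.

*Proof.* By Claim 2, each final cell meets $S$ in measure $O(\sqrt M2^{-N})$.

At level $j$, the points too close to an end of their cell have measure at most $2^{1-L}$. At most $2^{j-L}$ cells are too long. They contain at most $2^{N-L}$ final cells, and so meet $S$ in measure $O(\sqrt M2^{-L})$. Summing over $j$, the irregular points of $S$ have measure $o(1)$.

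Discard the final cells in which the regular points of $S$ have measure less than $2^{-N}|I|/8$. The remaining cells meet $S$ in total measure at least $|I|/4$, so there are at least $c2^N/\sqrt M$ of them.

Each remaining cell $I_N(b)$ contains regular points $x,x'\in S$ with $c2^{-N}\le|x-x'|\le2^{L-N}$. At both points, $|\Lambda_b-T_x|=O(4^{L-N})$. Hence $\|\Lambda_b-T_x\|=O(2^{2L-N})$, and $b\in\mathcal P_N$. ∎

For Claims 5–8, fix $k$ with $21L\le k\le N/6$, and write

$$\mathcal P=\mathcal P_{6k},\qquad J=\{k+1,\dots,k+L\},$$

$$H=2^{L-k},\qquad \eta=2^{-k-3L},\qquad \rho=2^{5L-6k},\qquad R=H^5+\rho/\eta.$$

Since $R\le2\cdot2^{8L-5k}$, we have, uniformly in $k$,

$$R=o(\eta^4),\qquad R\le H^4=o(\eta),\qquad \rho=o(\eta).\tag{6}$$

We record a *separation property*. If two patterns in $\mathcal P$ differ within their first $k+2L$ bits, their witnesses lie in different cells of that level. By regularity, the witnesses are at least $\eta$ apart. The slopes of the two lines then differ by at least $c\eta-C\rho>0$.

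**Claim 5 (Filling).** If $b^j\in\mathcal P$ for at least four indices $j\in J$, then $b\in\mathcal P_k$.

*Proof.* By Claim 1 and separation, at most one of these indices is a step unit. Choose three of them, $i<j<j'$, that are maximum units.

Let $x$ be a witness of $b^{j'}$. Then $x\in I_j(b)\subseteq I_i(b)\subseteq I_k(b)$, so $|I_k(b)|\le H$. The cells $I_i(b^i)$ and $I_j(b^j)$ also contain witnesses. Thus $\xi_i(b)$ and $\xi_j(b)$ are defined and lie in $I_k(b)$.

The point $\xi_i(b)$ is an endpoint of $I_i(b)$. The point $\xi_j(b)$ separates two level-$j$ cells inside $I_i(b)$, each containing a regular point. Therefore

$$|\xi_i(b)-\xi_j(b)|\ge2^{-L-j}\ge2^{-k-2L}.$$

At $\xi_i(b)$, Claim 1 gives $\Lambda_b=\Lambda_{b^i}$, which is within $\rho$ of the tangent at a point of $I_k(b)$. Any two such tangents differ by $O(H^2)$ on $I_k(b)$. So $|\Lambda_b-T_x|=O(H^2)$ at $\xi_i(b)$, and likewise at $\xi_j(b)$. It follows that

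$$\|\Lambda_b-T_x\|=O(H^22^{k+2L})=O(2^{4L-k}),$$

which is at most $2^{5L-k}$ for large $N$. ∎

**Claim 6 (Two tangents).** Let $x,x'\in I$ lie on opposite sides of $\xi$, with $\eta\le|x-x'|\le H$ and $|T_x(\xi)-T_{x'}(\xi)|\le2\rho$. Then

$$\tau(x)+\tau(x')-2\tau(\xi)=\frac{\dot\kappa(\xi)}{30}\Big(\frac{\tau(x')-\tau(x)}2\Big)^4+O(R).$$

*Proof.* Put $u=\tau(x)-\tau(\xi)$ and $v=\tau(x')-\tau(\xi)$. They have opposite signs, so $|u|,|v|\le|v-u|$. Also $c\eta\le|v-u|\le CH$. Subtract (4) at $t=u$ from (4) at $t=v$, with $X=\xi$, and divide by $\sqrt q\,(v-u)/2$:

$$(u+v)\Big(1-\frac{\kappa}{12}(u^2+v^2)\Big)=\frac{\dot\kappa}{30}\,\frac{v^5-u^5}{v-u}+O(R).$$

Hence $u+v=O(H^4)$, and the left side is $u+v+O(H^6)$. With $w=(v-u)/2$, we have $v=w+O(H^4)$ and $u=-w+O(H^4)$. The quotient on the right is therefore $w^4+O(H^7)$. ∎

**Claim 7 (Few squares).** For distinct $i,j\in J$, the set of $b$ such that $b,b^i,b^j,b^{ij}$ all lie in $\mathcal P$ has measure at most $2^{-L}$.

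*Proof.* Let $i<j$, and suppose that the measure is larger. Then two such patterns $b_{(0)},b_{(1)}$ agree in their first $k+L$ bits and differ somewhere in the next $L$.

For $\alpha,\beta,s\in\{0,1\}$, take $b_{(s)}$, flip bit $i$ if $\alpha=1$, and flip bit $j$ if $\beta=1$. Let $\tau_{\alpha\beta s}$ be the $\tau$-coordinate of a witness of the resulting pattern. The eight witnesses lie in one level-$k$ cell, of length at most $H$, and are pairwise at least $\eta$ apart. By Claim 1 and separation, both $i$ and $j$ are maximum units.

The breakpoint of unit $i$ is the same for all eight patterns. Let $\zeta$ be its $\tau$-coordinate. The breakpoint of unit $j$ depends only on $\alpha$. Let $\zeta_\alpha$ be its $\tau$-coordinate.

Let $K$ be the value of $\dot\kappa/30$ at $\zeta$. Then $|K|\ge c$, and $\dot\kappa/30=K+O(H)$ throughout the cell. Claims 1 and 6 give

$$\tau_{0\beta s}+\tau_{1\beta s}-2\zeta=K\Big(\frac{\tau_{1\beta s}-\tau_{0\beta s}}2\Big)^4+O(R),\tag{7}$$

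$$\tau_{\alpha0s}+\tau_{\alpha1s}-2\zeta_\alpha=K\Big(\frac{\tau_{\alpha1s}-\tau_{\alpha0s}}2\Big)^4+O(R).\tag{8}$$

Put $h=\zeta_0-\zeta$ and $t_s=\tau_{00s}-\zeta_0$. The right sides above are $O(H^4)$. So, up to errors $O(H^4)$,

$$(\tau_{00s},\tau_{01s},\tau_{10s},\tau_{11s})=(\zeta+h+t_s,\ \zeta+h-t_s,\ \zeta-h-t_s,\ \zeta-h+t_s).\tag{9}$$

For fixed $s$, sum (7) over $\beta$ and subtract the sum of (8) over $\alpha$. The four witnesses cancel on the left. Substituting (9) on the right gives

$$\begin{aligned}2\zeta_0+2\zeta_1-4\zeta&=K\big[(h+t_s)^4+(h-t_s)^4-2t_s^4\big]+O(R)\\&=K\big[2h^4+12h^2t_s^2\big]+O(R).\end{aligned}$$

The left side does not depend on $s$. Therefore

$$h^2(t_0-t_1)(t_0+t_1)=O(R).$$

By (9), the numbers $2h$, $t_0-t_1$ and $t_0+t_1$ are within $O(H^4)$ of $\tau_{000}-\tau_{110}$, $\tau_{000}-\tau_{001}$ and $\tau_{000}-\tau_{011}$, respectively. Each thus has absolute value at least $c\eta$. We obtain $\eta^4=O(R)$, which contradicts (6). ∎

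**Claim 8 (Density increment).** $\mu(\mathcal P_k)\ge\frac43\mu(\mathcal P_{6k})-\frac4L$.

*Proof.* Let $\partial_j=\mu\{b\in\mathcal P:b^j\notin\mathcal P\}$. Suppose that $b\in\mathcal P$ and its square in directions $i,j$ is not contained in $\mathcal P$. Then $b^i\notin\mathcal P$, or $b^j\notin\mathcal P$, or $b^i\in\mathcal P$ and $b^{ij}\notin\mathcal P$. By Claim 7,

$$\mu(\mathcal P)\le2^{-L}+\partial_i+2\partial_j.$$

Averaging over ordered pairs of distinct indices in $J$ gives

$$\frac1L\sum_{j\in J}\partial_j\ge\frac{\mu(\mathcal P)-2^{-L}}3.$$

Now count the same boundary edges from their ends outside $\mathcal P$. A pattern in $\mathcal P_k\setminus\mathcal P$ meets at most $L$ of them. By Claim 5, a pattern outside $\mathcal P_k$ meets at most three. Hence

$$\sum_{j\in J}\partial_j\le L\big(\mu(\mathcal P_k)-\mu(\mathcal P)\big)+3.$$

The two inequalities give the claim. ∎

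To finish, rewrite Claim 8 as

$$\mu(\mathcal P_k)-\frac{12}L\ge\frac43\Big(\mu(\mathcal P_{6k})-\frac{12}L\Big).$$

Let $r$ be the largest integer with $21L\cdot6^r\le N$. Apply the inequality for $k=21L\cdot6^t$, $0\le t<r$. Since $\mu\le1$ and $\mathcal P_N\subseteq\mathcal P_{21L\cdot6^r}$,

$$\mu(\mathcal P_N)\le\frac{12}L+\Big(\frac34\Big)^r=O\big(N^{-1/7}+N^{-\frac67\log_6(4/3)}\big)=O(N^{-0.137}).$$

As $0.137>1/8$, this contradicts Claim 4 for large $N$. ∎

### A.4 Proof of Corollaries 2.1 and 2.2

For conics, Corollary 2.1 is Theorem 1. For other non-affine $f$, suppose that $E_N(f)\le\epsilon$ with $\epsilon$ small. By (1), $N$ is large, so Theorem 2 gives $N\ge\log_4(1/\epsilon)+\frac14\log_4N$. Substituting $N\ge\log_4(1/\epsilon)$ gives the stated bound.

In Corollary 2.2, sufficiency follows from Theorem 1. For necessity, every linear combination of the components has error $O(4^{-N})$, so it is affine or a conic. If all components are affine, we are done. Otherwise some component $g$ is a conic, and $g''(0)\ne0$. For any other component $h$, the function $h-\frac{h''(0)}{g''(0)}g$ has zero second derivative at $0$. It is not a conic, so it is affine. ∎

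### A.5 Proof of Theorem 3

Taking a second difference at the endpoints and midpoint of an interval $D$ shows that every affine $\ell$ satisfies

$$\sup_D|f-\ell|\ge\tfrac1{16}|D|^2\inf_D|f''|.\tag{10}$$

Let $f$ be quadratic with $f''>0$. Some final cell has length at least $2^{-N}$, so $E_N(f)\ge f''4^{-N}/16$. The network of Theorem 1 outputs the tangent at a point within $2^{-N-1}$ of the input. Its error $f-F$ lies in $[0,f''4^{-N}/8]$, and adding a constant attains the lower bound.

Conversely, suppose that networks with error at most $(1+o(1))V(f)^24^{-N}/16$ exist for infinitely many $N$. We show that $f$ is quadratic. By Theorem 2, $f$ is a conic, so we may take $I=[0,1]$ and $f''>0$. Let $\nu$ be the probability measure with density $\sqrt{f''}/V(f)$.

By (10), each final cell has length $O(2^{-N})$ and $\nu$-measure at most $(1+o(1))2^{-N}$. Call $b$ *full* if $\nu(I_N(b))\ge2^{-N-1}$. The measures sum to one, so only $o(2^N)$ patterns are not full. For full $b$ and $x\in I_N(b)$, we have $\|\Lambda_b-T_x\|=O(2^{-N})$. For each fixed $j$, the same count shows that every level-$j$ cell has measure $2^{-j}+o(1)$.

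Fix $j\ge1$, and cut $[0,1]$ into $2^{j-1}$ intervals of equal $\nu$-measure. Let $[a,a']$ be one of them, with $\nu$-midpoint $\xi$. Some level-$(j-1)$ cell converges to $[a,a']$, and its two subcells converge to $[a,\xi]$ and $[\xi,a']$.

Outside a set of $\nu$-measure $o(1)$, a point has a pattern $b$ such that both $b$ and $b^j$ are full. Choose such points in the left subcell tending to $a$. Along a subsequence, the cells $I_N(b^j)$ tend to a point $x'\in[\xi,a']$.

Since $f'(a)\ne f'(x')$, Claim 1 shows that unit $j$ is eventually a maximum unit. Claims 1 and 3 then give

$$T_a(\xi)=T_{x'}(\xi)\ge T_{a'}(\xi).$$

Exchanging the two sides gives the reverse inequality. Thus $g_\xi(\tau(a))=g_\xi(\tau(a'))$.

By (5), $g_\xi$ is symmetric about $\tau(\xi)$, and by Claim 3 it is strictly monotone on each side. Therefore

$$\tau(\xi)=\tfrac12\big(\tau(a)+\tau(a')\big).$$

This holds for every $j$ and every such interval. By continuity, $\tau(x)$ is an affine function of $\nu([0,x])$. Differentiating, $(f'')^{2/3}$ is proportional to $(f'')^{1/2}$, so $f''$ is constant. ∎

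## B Prior Arts

### B.1 Folding Constructions

Montúfar et al. (2014) and Telgarsky (2016) used folding to create exponentially many pieces. Yarotsky (2017) summed the folds to approximate $x^2$, and the operators $\mathcal T^m$ of Xie et al. are a rescaled form of that scheme, up to signs.

Ben-Tal & Nemirovski (2001) approximated the Euclidean norm by repeated rotations and reflections, which covers $\sqrt{1+x^2}$. Kaibel & Pashkovich (2011) developed reflections into a general method. The idea of Theorem 1 belongs to these works, and we add only a treatment of all conics at once.

### B.2 Lower Bounds and Rigidity

The counting argument behind (1) appears in Yarotsky (2017) and, with step units, in Liang & Srikant (2017).

The closest rigidity result is that of Huang & Zhang (2026). They consider series $\alpha\sum_{\ell\ge1}\beta^{\ell-1}\varphi^{\circ\ell}$ with one piecewise linear $\varphi$, and show that a $C^3$ sum must be a polynomial of degree at most two. Their class satisfies an exact functional equation. Our networks may be unrelated for different $N$, so no such equation is available, and the exceptional class grows from quadratics to conics.

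The coordinate $\tau$ and the function $\kappa$ are the classical equi-affine arclength and curvature of the graph of the Legendre transform of $f$. On that graph, Claim 1 describes parallel chords. The eight-point configuration of Claim 7 is a relative of Pascal's theorem and of the classical characterizations of conics by parallel chords. Claim 8 follows the familiar density-increment strategy of extremal combinatorics.
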